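\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hf}{\widehat F_X}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\Enc}{\mathsf{E}}
\newcommand{\Dec}{\mathsf{D}}
\newcommand{\BB}{\mathbb{B}}

\title{How Small Can the Gradients Be Made Privately?\\ The Large-Sample Minimax Rate of Private Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

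\begin{document}
\maketitle

\begin{abstract}
We determine the large-sample minimax rate of finding stationary points of smooth non-convex empirical losses under $(\eps,\delta)$-differential privacy. Lowy, Ullman and Wright used a private warm start to reach gradient norm $\widetilde O(d^{2/3}/\eps n)$. This is a factor $d^{1/6}$ above the convex rate, and they conjectured that the convex rate is attainable. We show that the factor is intrinsic. For sufficiently large $n$, the minimax rate is $d^{2/3}\log^{1/3}(1/\delta)/\eps n$, up to a factor $\log^3 d$. The lower bound holds for every private algorithm, with no restriction on running time or on access to the data. The upper bound holds for all $\eps n\gtrsim d$ and hides no logarithms.The two bounds meet once $\log(\eps n)\gtrsim d^{4/3}$. A polynomial separation from the convex rate already appears when $\log(\eps n)\ge d^{\Omega(1)}$. The rate for $n=\mathrm{poly}(d)$ remains open. The proof builds a landscape with a circular clock, which stops only after many privacy-violating computations have been stored in the parameter vector.
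\end{abstract}

\section{Introduction}
Differential privacy (DP) \citep{dmns} limits what a trained model can reveal about any one record. For convex losses, the cost of this guarantee is known \citep{bst,arora}. For non-convex losses, the usual goal is an \emph{$\alpha$-stationary point} of the empirical loss
\[
\hf(w)=\frac1n\sum_{i=1}^n f(w,x_i),\qquad w\in\R^d,
\]
that is, a point with $\|\nabla\hf(w)\|\le\alpha$. The best achievable $\alpha$ has not been known.

\paragraph{Known Upper and Lower Bounds.}
Take the Lipschitz and smoothness constants to be $1$, and ignore $\delta$ for now. Private variance reduction (DP-SPIDER) gives $\alpha\approx(\sqrt d/\eps n)^{2/3}$ \citep{arora,tran}. \citet{luw} observed that this guarantee improves when the initial suboptimality gap is small. Assuming a minimizer in a known bounded set, they initialized DP-SPIDER with the exponential mechanism and obtained $\widetilde O(d^{2/3}/\eps n)$.

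The best published lower bound is $\Omega(\sqrt d/\eps n)$, and it comes from a convex loss \citep{arora}. \citet{luw} conjectured that this convex bound can be attained without convexity.

\begin{center}
\fbox{\parbox{0.72\linewidth}{\textbf{Question.} Is the extra factor $d^{1/6}$ a defect of warm starting, or must every private algorithm pay it?}}
\end{center}

\paragraph{Contribution 1.}
For large $n$, every algorithm must pay it. We prove a lower bound of order $d^{2/3}\log^{1/3}(1/\delta)/(\eps n\log^3d)$ under the assumptions of \citet{luw} (Theorem~\ref{thm:lower}). It concerns first-order stationarity and approximate DP. It holds even if the algorithm is handed a warm start with gap $O(d/\eps n)$.

\paragraph{Contribution 2.}
We remove all logarithms from the warm-start upper bound (Theorem~\ref{thm:upper}). The argument is simple, but it is needed: a bound hiding $\log n$ says little when $n$ is large. The two results together determine the dependence on $d$, $n$, $\eps$ and $\delta$.

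\paragraph{Contribution 3.}
For smaller $n$ the lower bound degrades gradually. For fixed $\eps$ and $\delta$, it exceeds the convex rate by a factor of order $\min\{d^{1/6},\log^{1/8}n\}/\log^3d$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Upper bound & Lower bound\\
\midrule
Previous work & $d^{2/3}\,\mathrm{polylog}(n,1/\delta)$ & $\sqrt{d\log(1/\delta)}$\\
This paper & $d^{2/3}\log^{1/3}(1/\delta)$ & $d^{2/3}\log^{1/3}(1/\delta)/\log^3 d$ \ (large $n$)\\
\bottomrule
\end{tabular}
\caption{Bounds on $\eps n\alpha$ for non-convex empirical losses. Each holds in its own parameter range; ours are stated in Section~\ref{sec:main}.}
\end{table}

\paragraph{What We Do Not Prove.}
The matching lower bound needs exponentially many samples. In that range the values of $\delta$ for which the result is tight, $\delta\ge e^{-d}$, are larger than $1/n$. We refute the conjecture as a bound that holds uniformly in $n$. We do not rule out an algorithm that attains the convex rate multiplied by a power of $\log n$.

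\subsection{Our Approach}
After the warm start, DP-SPIDER effectively estimates about $d^{1/3}$ successive gradients, each of dimension $d$. A matching lower bound must charge for all of them. But the output is a single point in $\R^d$, which has room for only one such estimate. We overcome this in three steps.

First, we construct a task that needs $\mu^2$ dimensions of scratch space but has an answer of only $O(\mu)$ dimensions. Erasing the scratch space does not reduce its privacy cost. The task is to approximately locate a secret vertex in a graph that looks locally like a tree.

Second, we build a smooth function whose stationary points hold good answers to a constant fraction of $\mu$ such tasks. All tasks share the same scratch space. One coordinate acts as a circular clock that visits the tasks in turn, and a constant force drives it forward. The only substantial opposing force comes from the fading rewards of correct stored answers. So the clock stops only when many answers are correct.

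Third, we turn this family of functions into data sets. A data set is a flow from a fixed vertex to the secret one, hidden under a large random circulation. This step is the only reason $n$ must be so large.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the results and proves the upper bound. Section~\ref{sec:lift} develops the reduction to data sets, Section~\ref{sec:label} the hard task, and Section~\ref{sec:land} the landscape. Section~\ref{sec:proof} combines them. The appendices discuss related work and prove two auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Assumptions and Notation.}
Norms are Euclidean, and $\BB(r)$ is the centered ball of radius $r$. The letters $c,C$ and the symbols $\lesssim$, $O(\cdot)$ refer to absolute constants. For a scalar function, put $\sn f=\max\{\Lip f,\Lip\nabla f\}$. For a vector-valued map, put $\|g\|_{1,1}=\|g\|_\infty+\Lip g+\Lip Dg$.

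\begin{assumption}\label{ass}
(1) $\sn{f(\cdot,x)}\le1$ for every record $x$. (2) $\hf$ has a global minimizer in $\BB(1)$.
\end{assumption}
This is the setting of \citet[Section 4]{luw} with constant Lipschitz, smoothness and diameter parameters.

\paragraph{Differential Privacy.}
An algorithm $\alg$ is $(\eps,\delta)$-DP if $\PP(\alg(X)\in S)\le e^\eps\PP(\alg(X')\in S)+\delta$ for all events $S$ and all $X,X'$ that differ in one record. If they differ in $k$ records, the same inequality holds with parameters $(k\eps,ke^{k\eps}\delta)$. This is \emph{group privacy}. We always take $0<\eps\le1$.

\begin{definition}[Minimax rate]
Let $\alpha^*=\alpha^*(n,d,\eps,\delta)$ be the infimum of all $\alpha$ with the following property. For every loss satisfying Assumption~\ref{ass}(1), some $(\eps,\delta)$-DP algorithm returns an $\alpha$-stationary point with probability at least $2/3$ on every $X$ satisfying Assumption~\ref{ass}(2).
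\end{definition}
By Markov's inequality, $\alpha^*/3$ is also a lower bound on the worst-case expected gradient norm.

\begin{lemma}[{\citealp{arora}; see also \citealp[Lemma 3.1]{luw}}]\label{lem:spider}
Grant Assumption~\ref{ass}(1). Let $\Delta\le1$ and $n\ge\max\{\eps^2/(\Delta d\log(1/\delta)),\sqrt d/\eps\}$. DP-SPIDER with parameter $\Delta$ is $(\eps,\delta)$-DP. If it starts at a point with suboptimality gap at most $\Delta$, its output satisfies
\[
\E\|\nabla\hf(\hat w)\|\lesssim\Delta^{1/3}\Big(\frac{\sqrt{d\log(1/\delta)}}{\eps n}\Big)^{2/3}+\frac{\sqrt{d\log(1/\delta)}}{\eps n}.
\]
\end{lemma}

\section{The Minimax Rate for Non-Convex Empirical Losses}\label{sec:main}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $d\ge C$, $C\log d\le h\le d$, $\delta\le c\eps^2$ and $\eps n\ge d^C2^{h^{4/3}}$. Then
\[
\alpha^*\ \gtrsim\ \frac{d^{1/2}\,h^{1/6}\,\min\{\log(1/\delta),h\}^{1/3}}{\eps n\,\log^3d}.
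\]
The hard data sets also satisfy $\hf(0)-\min\hf\lesssim d/\eps n$.
\end{theorem}

\begin{theorem}[Upper bound without logarithms]\label{thm:upper}
If $e^{-d}\le\delta\le1/2$ and $\eps n\ge Cd$, then $\alpha^*\lesssim d^{2/3}\log^{1/3}(1/\delta)/\eps n$.
\end{theorem}

Taking $h=d$ gives the rate.

\begin{corollary}[Large-sample minimax rate]
If $d\ge C$, $e^{-d}\le\delta\le c\eps^2$ and $\log_2(\eps n)\ge2d^{4/3}$, then
\[
\frac1{\log^3d}\cdot\frac{d^{2/3}\log^{1/3}(1/\delta)}{\eps n}\ \lesssim\ \alpha^*\ \lesssim\ \frac{d^{2/3}\log^{1/3}(1/\delta)}{\eps n}.
\]
\end{corollary}

For convex losses, DP-SGD reaches expected gap $O(\sqrt{d\log(1/\delta)}/\eps n)$ \citep[Section 5]{luw}. Lemma~\ref{lem:spider} then gives the same bound for the gradient. So non-convexity costs a factor of at least $(d/\log(1/\delta))^{1/6}$, up to $\log^3d$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We run the exponential mechanism \citep{mt} at successively finer scales. Start with $B_0=\BB(1)$. Given a ball $B_j$ with radius $2^{-j}$ and center $c_j$, cover it by at most $5^d$ balls of half the radius with centers in $B_j$. Give each of these balls $B$ the cost $\min_B\hf-\hf(c_j)$. Replacing one record changes a cost by at most $3\cdot2^{-j}/n$.

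Choose $B_{j+1}$ by the exponential mechanism with budget $\eps_j=(\eps/6)(2/3)^j$. These budgets sum to at most $\eps/2$. The mechanism's utility guarantee gives
\[
\E\Big[\min_{B_{j+1}}\hf-\min_{B_j}\hf\Big]\lesssim\frac{2^{-j}d}{\eps_jn}\lesssim\Big(\frac34\Big)^j\frac d{\eps n}.
\]
Stop when the radius is below $d/\eps n$, and let $w_0$ be the center. Its expected gap is $O(d/\eps n)$. So with probability $9/10$ its gap is at most some $\Delta=\Theta(d/\eps n)$. Apply Lemma~\ref{lem:spider} from $w_0$ with parameters $(\eps/2,\delta)$, and then Markov's inequality. The first term of the lemma dominates because $\log(1/\delta)\le d$.
\end{proof}

\section{Our Lifting Framework: From Graphs to Data Sets}\label{sec:lift}
Consider functions indexed by the vertices of a graph that change slowly along edges. We show that they can be realized exactly as empirical losses, in such a way that a private algorithm cannot distinguish adjacent vertices.

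\begin{lemma}[Lifting]\label{lem:lift}
Let $(\mathcal V,\mathcal E)$ be a finite connected graph and let $b,k\ge1$ be integers. Let $(H_v)_{v\in\mathcal V}$ satisfy $\sn{H_v}\le b$, and $\sn{H_u-H_v}\le1$ for adjacent $u,v$. Then there are random lists $X_v$, each consisting of $k(b+1600|\mathcal E|^2)$ functions $f$ with $\sn f\le1$, such that:
\begin{enumerate}
\item The functions in $X_v$ always sum to $kH_v$.
\item For every $(\eps,\delta)$-DP algorithm $\alg$, all adjacent $u,v$ and all events $S$,
\[
\PP(\alg(X_u)\in S)\le e^{k\eps}\,\PP(\alg(X_v)\in S)+ke^{k\eps}\delta+\tfrac1{400}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Orient the edges. For $e=(u,v)$, put $f_e=H_v-H_u$. Fix a vertex $v_0$, and let $\pi_v\in\{0,\pm1\}^{\mathcal E}$ be the signed indicator of a path from $v_0$ to $v$. Then $\sum_e\pi_v(e)f_e=H_v-H_{v_0}$. For $e=(u,v)$, the circulation $z_e=\pi_u+\mathbf 1_e-\pi_v$ satisfies $\sum_{e'}z_e(e')f_{e'}=0$.

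For $\nu\in\{1,\dots,400\}^{\mathcal E}$, define the flow $\varphi_{v,\nu}=\pi_v+\sum_e\nu_ez_e$. Its entries are at most $1600|\mathcal E|$ in absolute value. Form a list as follows:
\begin{itemize}
\item Begin with $b$ copies of $H_{v_0}/b$.
\item Reserve $1600|\mathcal E|$ positions for each edge $e$. Put $\operatorname{sign}(\varphi_{v,\nu}(e))f_e$ in the first $|\varphi_{v,\nu}(e)|$ of them, and the zero function in the rest.
\end{itemize}
Repeat this list $k$ times to get $X_{v,\nu}$, which sums to $kH_v$. Let $X_v=X_{v,\nu}$ with $\nu$ uniform.

For $e=(u,v)$ we have $\varphi_{v,\nu+\mathbf 1_e}=\varphi_{u,\nu}+\mathbf 1_e$. Hence $X_{u,\nu}$ and $X_{v,\nu+\mathbf 1_e}$ differ in $k$ records. This pairing omits a $1/400$ fraction of the values of $\nu$ on each side. Group privacy now gives item 2 in both directions.
\end{proof}

\section{A Short Label That Is Expensive to Release}\label{sec:label}
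From now on, $\mu$ is an integer larger than a sufficiently large absolute constant.

\begin{lemma}[The graph]\label{lem:graph}
There is an absolute integer $\lambda$ with the following property. Put $N=4\cdot10^4\lambda\mu$. There exist a connected $3$-regular graph $G$ on a vertex set $V$ with $\log|V|\lesssim\mu^2$, and maps
\[
\phi:V\to\{\pm1/\mu\}^{\mu^2},\qquad\psi:V\to\{\pm1/\sqrt N\}^N,
\]
each of which satisfies:
\begin{enumerate}
\item Images of adjacent vertices differ in at most $\lambda$ coordinates.
\item The preimage of any ball of radius $0.4$ induces a forest in $G$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:graph}.

A \emph{label} for a vertex $v$ is an approximation to the short unit vector $\psi(v)$. Let $\Pi$ be the projection onto $[-N^{-1/2},N^{-1/2}]^N$. Let $\theta$ equal $1$ on $[0,0.04]$, equal $0$ on $[0.16,\infty)$, and be linear in between. The \emph{score} of $y\in\R^N$ is
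\[
S_v(y)=\theta\big(\|\Pi y-\psi(v)\|^2\big).
\]
It is $O(1)$-Lipschitz in $y$. For fixed $y$, the vertices with positive score induce a forest. For adjacent $v,v'$, the squared distance changes by at most $4\lambda/N$, so
\begin{equation}\label{eq:score}
\|S_v-S_{v'}\|_\infty\lesssim1/\mu.
\end{equation}

\paragraph{Computing a Label.}
The vector $\psi(v)$ can move by about $\mu^{-1/2}$ along an edge, whereas $\phi(v)$ moves by only $O(1/\mu)$. Given an approximation to $\phi(v)$, we can compute a label that also moves by only $O(1/\mu)$.

\begin{lemma}\label{lem:hint}
There are maps $Q_v:\R^{\mu^2}\to\BB(1)\subset\R^N$ such that:
\begin{enumerate}
\item $\Lip Q_v\le200\mu^2$.
\item $\|Q_v-Q_{v'}\|_\infty\lesssim1/\mu$ for adjacent $v,v'$.
\item If $\|a-\phi(v)\|\le0.02$, then $\|Q_v(a)-\psi(v)\|\le0.01$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the grid of spacing $1/(100\mu)$ in $\R^{\mu^2}$. For a grid point $g$, the vertices with $\|\phi(v)-g\|\le0.4$ induce a forest. Root each of its trees. Let $p_g$ be the parent map, with each root its own parent. On this forest define
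\[
\bar\psi_g(v)=\frac1\mu\sum_{i=0}^{\mu-1}\psi(p_g^i(v)).
\]
Then $\|\bar\psi_g(v)-\psi(v)\|\le2\sqrt{\lambda\mu/N}=0.01$. Of two adjacent vertices in the forest, one is the parent of the other. Their sums telescope, so their values of $\bar\psi_g$ differ by at most $2/\mu$.

Let $\theta_1$ be the linear ramp equal to $1$ on $[0,0.1]$ and to $0$ on $[0.2,\infty)$. Put $q_g(v)=\theta_1(\|\phi(v)-g\|)\bar\psi_g(v)$, and put $q_g(v)=0$ off the forest. Adjacent vertices have $\|\phi(v)-\phi(v')\|\le2\sqrt\lambda/\mu$. So if either has $\theta_1>0$, both lie in the forest. Hence $\|q_g(v)-q_g(v')\|\lesssim1/\mu$ along every edge of $G$.

Finally, let $Q_v(a)=\E\,q_g(v)$, where $g$ is the coordinatewise unbiased random rounding of $a$ to the grid. This preserves the bound along edges, which gives item 2. We always have $\|g-a\|\le0.01$, which gives item 3. The law of $g$ is $200\mu^2$-Lipschitz in $a$ with respect to the $\ell_1$ norm on laws, which gives item 1.
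\end{proof}

\paragraph{Releasing Many Labels.}
Subdivide every edge of $G$ into $\mu$ edges, and call the result $\widetilde G$. Extend any function of $v\in V$ to the vertices $\xi$ of $\widetilde G$ by linear interpolation. Two tuples in $\widetilde G^R$ are \emph{adjacent} if, in every coordinate, they are equal or adjacent. Let $\pi$ be the degree-proportional distribution on $\widetilde G$.

\begin{lemma}\label{lem:hard}
Let $\kappa\ge1$ and $R\ge C\kappa\mu^2$. For $\xi\in\widetilde G^R$, let $P_\xi$ be a distribution on tuples $y=(y_1,\dots,y_R)$. Suppose $P_\xi(S)\le e^\kappa P_{\xi'}(S)+1/200$ for all adjacent $\xi,\xi'$ and all events $S$. If $\xi\sim\pi^{\otimes R}$ and $y\sim P_\xi$, then
\[
\PP\Big(\frac1R\sum_{i=1}^RS_{\xi_i}(y_i)\ge\frac12\Big)\le\frac1{100}.
\]
\end{lemma}
\begin{proof}
Let $K$ be the lazy simple random walk on $\widetilde G$. It is positive semidefinite on $L^2(\pi)$. Write $\mathcal D(g)=\langle g,(I-K)g\rangle_\pi$.

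\emph{Functions supported on a forest have large energy.} Suppose $g$ vanishes at all vertices of $V$ outside an induced forest. A forest of maximum degree $3$ has adjacency norm at most $2\sqrt2$. Therefore
\[
\sum_{vv'\in E(G)}(g(v)-g(v'))^2\ge(3-2\sqrt2)\sum_{v\in V}g(v)^2.
\]
Let $D_e$ be the sum of squared increments of $g$ along the subdivided edge $e=vv'$. By Cauchy--Schwarz, $(g(v)-g(v'))^2\le\mu D_e$, and $g(\xi)^2\le2g(v)^2+2\mu D_e$ for each $\xi$ on $e$. Summing gives $\sum_\xi g(\xi)^2\lesssim\mu^2\sum_eD_e$. All degrees are $2$ or $3$, so $\mathcal D(g)\gtrsim\mu^{-2}\|g\|_\pi^2$.

\emph{One coordinate.} Fix $y_i$ and let $\vartheta(\xi)=S_\xi(y_i)$. For any $g$, the previous step applies to $\vartheta g$. By \eqref{eq:score}, $\vartheta$ changes by $O(\mu^{-2})$ along each edge of $\widetilde G$. Hence $\mathcal D(\vartheta g)\le2\mathcal D(g)+C\mu^{-4}\|g\|_\pi^2$. Together these give
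\[
0\preceq K\preceq I-\mu^{-2}\operatorname{diag}\big(c\vartheta^2-C\mu^{-2}\big).
\]

\emph{All coordinates.} Tensor products preserve the order of positive semidefinite operators. Let $Z_y=\{\xi:R^{-1}\sum_iS_{\xi_i}(y_i)\ge1/4\}$. On $Z_y$, the squared scores have average at least $1/16$. So, using $1-x\le e^{-x}$, every $g$ supported on $Z_y$ satisfies
\begin{equation}\label{eq:spec}
\langle g,K^{\otimes R}g\rangle\le e^{-cR/\mu^2}\|g\|^2.
\end{equation}

\emph{Privacy forces overlap.} Let $p_\xi$ be the density of $P_\xi$ with respect to a common dominating measure. For any event $S$,
\[
\int_S\min\{p_\xi,p_{\xi'}\}\ge e^{-\kappa}\big(P_\xi(S)-1/200\big).
\]
To see this, split $S$ according to which density is smaller, and apply the hypothesis to the part where $p_{\xi'}<p_\xi$.

Let $\xi'$ be one step of $K^{\otimes R}$ from $\xi$, and let $S$ be the success event for $\xi$. If $y\in S$, then both $\xi$ and $\xi'$ lie in $Z_y$. Put $g_y(\xi)=\sqrt{p_\xi(y)}\,\mathbf 1\{\xi\in Z_y\}$, so that $\int\|g_y\|^2\le1$. By \eqref{eq:spec}, the success probability $s$ satisfies
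\[
e^{-\kappa}(s-1/200)\le\int\langle g_y,K^{\otimes R}g_y\rangle\le e^{-cR/\mu^2}.
\]
The assumption on $R$ now gives $s\le1/100$.
\end{proof}

\section{A Landscape Whose Stationary Points Store Labels}\label{sec:land}
The map $Q_v$ changes slowly with $v$ but quickly with its argument. The next lemma moves this roughness into an encoder that does not depend on the data. Its proof is in Appendix~\ref{app:enc}.

\begin{lemma}[Encoding]\label{lem:enc}
Let $k\ge2$ and $0<\zeta\le1/2$. For some $k'\lesssim k\log(k/\zeta)$, there exist:
\begin{itemize}
\item a smooth map $\Enc$ from $\R^k$ to the unit sphere of $\R^{k'}$, with $\|\Enc\|_{1,1}\le(k/\zeta)^C$;
\item a Borel map $\Dec:\R^{k'}\to\BB(2)\subset\R^k$;
\item a linear operator sending each Lipschitz map $g$ on $\BB(2)$, scalar or vector-valued, to a map $g^\sharp$ on $\R^{k'}$ that vanishes outside $\BB(3/2)$.
\end{itemize}
The operator preserves nonnegativity, does not increase the sup norm, and satisfies:
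\begin{enumerate}
\item $\|g^\sharp\|_{1,1}\lesssim\|g\|_\infty+\zeta\Lip g$.
\item If $a\in\BB(2)$ and $\|z-\Enc(a)\|\le0.05$, then $\|g^\sharp(z)-g(a)\|\le\zeta\Lip g$.
\item For every $z$, $\|g^\sharp(z)\|\le\|g(\Dec z)\|+\zeta\Lip g$.
\end{enumerate}
\end{lemma}

Apply the lemma with $\zeta=\mu^{-4}$. Taking $k=\mu^2$ gives $\Enc_1$ and $Q_v^\sharp$. Taking $k=N$ gives $\Enc_2$, $\Dec_2$ and $S_v^\sharp$. Both $Q_v^\sharp$ and $S_v^\sharp$ have $\|\cdot\|_{1,1}$ norm $O(1)$. By linearity, for adjacent $v,v'$,
\begin{equation}\label{eq:sharp}
\|Q_v^\sharp-Q_{v'}^\sharp\|_{1,1}+\|S_v^\sharp-S_{v'}^\sharp\|_{1,1}\lesssim1/\mu.
\end{equation}

\paragraph{Variables.}
Fix $\mathbf v=(v_1,\dots,v_\mu)\in V^\mu$. The variables are a clock $t\in\R$, three scratch registers $a,z,y$, and output registers $o_1,\dots,o_\mu$. Task $s$ has four residuals:
\[
r_{s,1}=a-\phi(v_s),\quad r_{s,2}=z-\Enc_1(a),\quad r_{s,3}=y-Q^\sharp_{v_s}(z),\quad r_{s,4}=o_s-\Enc_2(y).
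\]
These formulas fix the dimensions of the registers, whose total is $O(\mu^2\log\mu)$. Each residual is a register minus a target of norm at most $1$.

Suppose all four residuals have norm at most $0.02$. Lemmas~\ref{lem:hint} and~\ref{lem:enc}(2) give $\|y-\psi(v_s)\|\le0.04$, so $S_{v_s}(y)=1$. A second use of Lemma~\ref{lem:enc}(2) gives
\begin{equation}\label{eq:valid}
\max_j\|r_{s,j}\|\le0.02\quad\Longrightarrow\quad S^\sharp_{v_s}(o_s)\ge1-1/\mu.
\end{equation}

\paragraph{Ingredients.}
We fix the following smooth functions.
\begin{itemize}
\item \emph{Switches.} For $j=1,\dots,5$, $e_j$ is nondecreasing, equals $0$ up to $(2j-1)/12$, and equals $1$ from $2j/12$ on. Since $e_j\ge0$ and $e_j''$ is bounded, $e_j'\lesssim\sqrt{e_j}$.
\item \emph{Fading.} $\Theta$ is nonincreasing, equals $1$ on $[0,0.1]$ and $0$ on $[0.9,1]$, and has $|\Theta'|\le1.5$.
\item \emph{Penalty.} $P(r)=2500\,\Gamma(\|r\|^2)$, where $\Gamma$ is nondecreasing, is the identity on $[0,16]$, and is constant on $[17,\infty)$. Thus $P(r)\ge1$ when $\|r\|\ge0.02$. The function $P$ and its first three derivatives are $O(1)$.
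\item \emph{Wall.} $\omega$ is convex, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,\infty)$.
\item \emph{Radius.} $\rho(u)=\Xi(\mu|\sin(\pi u/\mu)|)$, where $\Xi$ is nondecreasing, $\Xi=1$ on $[0,4]$, and $\Xi(x)=\sqrt x$ for $x\ge9$.
\end{itemize}
The radius equals $1$ on $[0,1]$ and satisfies
\begin{equation}\label{eq:rho}
|\rho'|\lesssim\rho^{-1},\qquad|\rho''|\lesssim\rho^{-3},\qquad\sum_{s=1}^\mu\rho(t-s)^{-2}\lesssim\log\mu.
\end{equation}

\paragraph{The Landscape.}
Let $u_s=(t-s)\bmod\mu\in[0,\mu)$ be the age of task $s$, and let $u=t\bmod1$. Put $\rho_s=\rho(u_s)$ and $M_s=S^\sharp_{v_s}(o_s/\rho_s)\in[0,1]$. The landscape is $\Phi_{\mathbf v}=\Omega+B_{\mathbf v}$, where
\begin{align*}
\Omega&=\omega(\|a\|-2)+\omega(\|z\|-2)+\omega(\|y\|-2)+\sum_s\omega(\|o_s\|-2\rho_s),\\
B_{\mathbf v}&=\sum_s\Big[(1-e_5(u_s))\sum_{j=1}^4e_j(u_s)P(r_{s,j})-e_5(u_s)\Theta(u_s/\mu)M_s\Big]-\big(u-e_5(u)\big).
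\end{align*}
While a task has age below $1$, its four penalties are switched on in order. They are then exchanged for the reward $M_s$, which fades over the rest of the cycle. Older answers are stored at a larger radius, which keeps the gradient of the total reward insensitive to $\mathbf v$.

The formulas match smoothly where the ages wrap around. We have $\Omega\ge0=\Omega(0)$ and $\sn\Omega,\sn{B_{\mathbf v}}\le\mu^C$. Also $|B_{\mathbf v}|\le C_1\mu$ for an absolute constant $C_1$.

\begin{lemma}[Sensitivity]\label{lem:sens}
Suppose $v_s$ and $v_s'$ are equal or adjacent for every $s$. Then $\sn{B_{\mathbf v}-B_{\mathbf v'}}\lesssim(\log\mu)/\mu$ and $\|B_{\mathbf v}-B_{\mathbf v'}\|_\infty\lesssim1$.
\end{lemma}
\begin{proof}
The penalty terms of different tasks are supported on disjoint intervals of $t$. Only $r_{s,1}$ and $r_{s,3}$ depend on $v_s$. Their targets have $\|\cdot\|_{1,1}$ norm $O(1)$ and change by $O(1/\mu)$ in that norm. Since $P$ has three bounded derivatives, the penalties contribute $O(1/\mu)$ in $\|\cdot\|_{1,1}$. The terms containing the rough encoders cancel exactly.

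The rewards contribute $\sum_s\beta_s(t)g_s(o_s/\rho_s)$, where $\beta_s=e_5(u_s)\Theta(u_s/\mu)$. Here $g_s$ is supported in $\BB(3/2)$, and $\|g_s\|_{1,1}\lesssim1/\mu$ by \eqref{eq:sharp}. So the sum is $O(1)$ in absolute value. We have $0\le\beta_s\le1$ and $\sum_s(|\beta_s'|+|\beta_s''|)\lesssim1$. Using \eqref{eq:rho}, and up to a factor $O(1/\mu)$, the derivatives of the sum are bounded almost everywhere as follows:
\begin{align*}
\nabla_o&:\ \Big(\sum_s\rho_s^{-2}\Big)^{1/2}, &
\partial_t&:\ \sum_s\big(|\beta_s'|+\rho_s^{-2}\big),\\
\nabla_o^2&:\ \max_s\rho_s^{-2}, &
\partial_t\nabla_o,\ \partial_t^2&:\ \sum_s\big(|\beta_s'|+|\beta_s''|+\rho_s^{-2}\big).
\end{align*}
Each of these is $O(\log\mu)$.
\end{proof}

\begin{lemma}[Stationary points store labels]\label{lem:stat}
Let $\gamma=c/\log\mu$ with $c$ small. If $\|\nabla\Phi_{\mathbf v}\|\le2\gamma$ at a point, then the labels $y_s=\Dec_2(o_s/\rho_s)$ read from that point satisfy
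\[
\frac1\mu\sum_sS_{v_s}(y_s)\ge0.59.
\]
\end{lemma}
\begin{proof}
Let $s$ be the current task, so that $u_s=u\in[0,1)$ and $\rho_s=1$. No other task has active penalties.

\emph{Switching on a penalty barely resists the clock.} Suppose $e_j'(u)\ne0$ for some $j\le4$. Write $r=r_{s,j}$, and let $x$ be the $j$th register among $a,z,y,o_s$. All later switches are off, so $x$ occurs only in its own penalty and its own wall:
\[
\nabla_x\Phi_{\mathbf v}=e_j(u)\nabla P(r)+\omega'(\|x\|-2)\,x/\|x\|.
\]
The target $x-r$ has norm at most $1$, so both terms have nonnegative inner product with $r$. If $\|x\|\ge3$, the wall alone has component at least $1/2$ along $r/\|r\|$, which is impossible. Hence $\|r\|\le4$, and then $5000\,e_j(u)\|r\|\le2\gamma$. It follows that
\begin{equation}\label{eq:on}
e_j'(u)P(r)\lesssim\sqrt{e_j(u)}\,\|r\|^2\lesssim\sqrt\gamma.
\end{equation}

\emph{Advancing the clock.} Consider the direction $\mathbf d$ whose $t$-component is $1$, whose scratch components are $0$, and whose $o_i$-component is $\rho'(u_i)$ times the projection of $o_i/\rho_i$ onto $\BB(2)$. By \eqref{eq:rho}, $\|\mathbf d\|\lesssim\sqrt{\log\mu}$.

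If $\|o_i\|\le2\rho_i$, this direction keeps $o_i/\rho_i$ fixed to first order, and the wall of $o_i$ has zero gradient. Otherwise it keeps $\|o_i\|-2\rho_i$ fixed, and $M_i$ vanishes nearby. So $\Omega$ and every $M_i$ have derivative zero along $\mathbf d$. The same holds for the current residuals, because $\rho'(u_s)=0$. Therefore
\[
-\partial_{\mathbf d}\Phi_{\mathbf v}\ \ge\ 1-\sum_{j=1}^4e_j'(u)P(r_{s,j})+e_5'(u)\Big(\sum_{j=1}^4P(r_{s,j})+M_s-1\Big)-\frac{1.5}\mu\sum_iM_i.
\]
The first sum is $O(\sqrt\gamma)$ by \eqref{eq:on}. The large parenthesis is at least $-1/\mu$: either some penalty is at least $1$, or \eqref{eq:valid} applies. The left side is $O(\gamma\sqrt{\log\mu})$.

For small $c$ and large $\mu$, we conclude that $\mu^{-1}\sum_iM_i\ge0.6$. Finally, $S_{v_i}(y_i)\ge M_i-0.01$ by Lemma~\ref{lem:enc}(3).
\end{proof}

\section{Proof of the Lower Bound}\label{sec:proof}
We now prove Theorem~\ref{thm:lower}. Records are functions, with $f(w,x)=x(w)$. Fix an $(\eps,\delta)$-DP algorithm.

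\paragraph{Parameters.}
For small absolute constants $c_1\ll c_2$, set
\[
\Lambda=\min\Big\{\frac{\log(1/\delta)}4,\frac{c_1h}{\log d}\Big\},\quad
\mu=\Big\lfloor\Big(\frac{c_2h}{\Lambda\log d}\Big)^{1/3}\Big\rfloor,\quad
k=\Big\lceil\frac\Lambda\eps\Big\rceil,\quad
m=\Big\lfloor\frac dh\Big\rfloor.
\]
Taking $c_1/c_2$ small makes $\mu$ as large a constant as we need. The hypotheses of the theorem then give $\Lambda\ge12$. Since $\delta/\eps\le\sqrt\delta\le e^{-2\Lambda}$, we have
\begin{equation}\label{eq:grp}
k\eps\le\Lambda+1,\qquad ke^{k\eps}\delta\le(\Lambda+1)e^{1-\Lambda}\le1/400.
\end{equation}
Let $p=\lceil C\Lambda\mu\rceil$ and $R=p\mu$, with $C$ large enough that Lemma~\ref{lem:hard} applies with $\kappa=\Lambda+1$.

\paragraph{Step 1: One block.}
View $\xi\in\widetilde G^R$ as $p$ rows $\xi^1,\dots,\xi^p\in\widetilde G^\mu$. The function $B_{\mathbf v}$ is a sum of terms that each depend on at most one $v_s$. So we may define $B_{\xi^j}$ by interpolating each term. For $w=(w^1,\dots,w^p)$, put
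\[
\bar\Omega(w)=\frac1p\sum_j\Omega(\sqrt p\,w^j),\qquad\bar B_\xi(w)=\frac1p\sum_jB_{\xi^j}(\sqrt p\,w^j).
\]
With this scaling, squared gradient norms are averaged over the rows and Hessians are placed on the block diagonal. The dimension of $w$ is $O(\Lambda\mu^3\log\mu)$, which is at most $h/2$ when $c_2$ is small.

Suppose $\|\nabla(\bar\Omega+\bar B_\xi)(w)\|\le\gamma/10$. Then $99\%$ of the rows have gradient norm at most $\gamma$. Round each coordinate of $\xi$ to an endpoint of its edge of $G$. By Lemma~\ref{lem:sens} and convexity, this changes a row's gradient by at most $\gamma$. By \eqref{eq:score}, it changes each score by $O(1/\mu)$. Lemma~\ref{lem:stat} therefore gives
\begin{equation}\label{eq:block}
\|\nabla(\bar\Omega+\bar B_\xi)(w)\|\le\gamma/10\quad\Longrightarrow\quad\frac1R\sum_{i=1}^RS_{\xi_i}(y_i)\ge\frac12.
\end{equation}
The labels $y_i$ here are read from $w$ without using $\xi$.

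Introduce a scalar variable $\tau$. Let $\sigma(\tau)$ be a smooth step that equals $0$ for $\tau\le\mu$ and $1$ for $\tau\ge2\mu$, with $|\sigma'|\le2/\mu$ and $|\sigma''|\lesssim\mu^{-2}$. Define
\[
H_\xi(w,\tau)=\frac{A_0}k\big(\bar\Omega(w)+\sigma(\tau)\bar B_\xi(w)\big),\qquad A_0=\frac{k\mu^2}{C_2\log\mu}.
\]
For adjacent $\xi,\xi'$, the difference in each row is $1/\mu$ times a difference covered by Lemma~\ref{lem:sens}. Hence $\sn{H_\xi-H_{\xi'}}\le1$ if the absolute constant $C_2$ is large. Also $\sn{H_\xi}\le\mu^C$. So Lemma~\ref{lem:lift} applies on the graph $\widetilde G^R$.

\paragraph{Step 2: A minimizer in the unit ball.}
To satisfy Assumption~\ref{ass}(2), we plant a deep well that a private algorithm cannot find. We also add a slope that leads from the well to the blocks.

Choose a smooth convex function $U$ with $U(0)=0$ and $\sn U\lesssim\mu$, such that
\[
U'=-\mu\ \text{ on }(-\infty,1],\qquad U'=-(2C_1+1)\ \text{ on }[2,2\mu],\qquad U'=0\ \text{ on }[3\mu,\infty).
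\]
Then $U\ge-C_3\mu$ for an absolute constant $C_3$. Put $A_1=4(C_1+C_3)mA_0\mu$. Let $\chi:\R\to[0,1]$ be smooth and supported in $[-1/4,1/4]$, with $\chi(0)=1$. Define the absolute constant $c_0=1/(8(C_1+C_3)\|\chi'\|_\infty)$.

Let $J$ be a large integer depending only on $c_0$, and let $n_0=\lfloor cd/(J\log d)\rfloor$. For strings $b_1,\dots,b_{n_0}\in\{\pm1\}^J$ and $y\in\R^{n_0\times J}$, put
\[
T_i(y)=\frac1J\sum_{j=1}^Jb_{ij}\operatorname{clip}_{[-1,1]}\big(\sqrt{n_0J}\,y_{ij}\big).
\]
Apply Lemma~\ref{lem:enc} in dimension $n_0J$ with $\zeta=1/(n_0J)$, obtaining $\Enc_3$ and $\Dec_3$. The encoded dimension is at most $d/4$ if $c$ is small, and $\zeta\Lip T_i\le n_0^{-1/2}$. For a new variable $q$, let
\[
T(q)=\frac1{n_0}\sum_iT_i^\sharp(4q).
\]
Then $|T|\le1$, and $T$ vanishes outside $\BB(3/8)$. At $q=\Enc_3(b/\sqrt{n_0J})/4$ we have $T(q)\ge1/2$.

\paragraph{Step 3: The data set.}
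Draw $\xi_{(1)},\dots,\xi_{(m)}\sim\pi^{\otimes R}$ and uniform strings $b_i$, all independently. The variables are $w_1,\dots,w_m,\tau,q$, which use at most $d$ coordinates. Any remaining coordinates are ignored. The data set consists of:
\begin{itemize}
\item for each $l\le m$, an independent list from Lemma~\ref{lem:lift} summing to $kH_{\xi_{(l)}}(w_l,\tau)$;
\item $\lceil mA_0\sn U\rceil$ equal records summing to $mA_0U(\tau)$;
\item for each $i\le n_0$, $\lceil1/\eps\rceil$ equal records summing to $-(A_1/n_0)\chi(\tau)T_i^\sharp(4q)$;
\item enough zero records to bring the total to $n$.
\end{itemize}
We have $A_1\lesssim m\Lambda\mu^3/\eps\le c_2d/(\eps\log d)$. So for small $c_2$, the records of the third kind also satisfy $\sn f\le1$.

The logarithm of the number of edges of $\widetilde G^R$ is $O(R\mu^2)=O(\Lambda\mu^4)=O(h^{4/3}/\log d)$. Hence the first three groups contain at most $d^C2^{h^{4/3}}/\eps\le n$ records. The resulting loss is
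\[
n\hf=A_0\sum_{l=1}^m\big(\bar\Omega(w_l)+\sigma(\tau)\bar B_{\xi_{(l)}}(w_l)\big)+mA_0U(\tau)-A_1\chi(\tau)T(q).
\]

Wherever $\chi(\tau)T(q)=0$, this is at least $-A_1/4$. At $w=0$, $\tau=0$ and the point $q$ from Step 2, it is at most $-A_1/2$. So the infimum is taken over $|\tau|\le1/4$ and $\|q\|\le3/8$. There $\sigma=0$, and $w=0$ is optimal. By compactness, a global minimizer exists in $\BB(1)$. Moreover, $\hf(0)-\min\hf\lesssim A_1/n\lesssim d/\eps n$.

\paragraph{Step 4: Stationary points violate privacy.}
Suppose the output satisfies
\begin{equation}\label{eq:success}
n\|\nabla\hf\|\le A_0\gamma\sqrt m/20.
\end{equation}
The right side is less than $mA_0/2$. There are three cases.

\emph{Case 1: $\tau<2\mu$ and $|\tau|\ge1/4$.} Here $U'\le-(2C_1+1)$ and $|\sigma'\bar B|\le2C_1$. So $n\,\partial_\tau\hf\le-mA_0$, which contradicts \eqref{eq:success}.

\emph{Case 2: $|\tau|<1/4$.} Here $n\,\partial_\tau\hf=-mA_0\mu-A_1\chi'(\tau)T(q)$, so \eqref{eq:success} forces $|T(q)|\ge c_0$. If the output were computed from an independent copy of $b_i$, we would have $\E|T_i(\Dec_3(4q))|\le J^{-1/2}$. Replacing $b_i$ changes $\lceil1/\eps\rceil$ records. Group privacy and Lemma~\ref{lem:enc}(3) therefore give
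\[
\E|T(q)|\le e^2J^{-1/2}+2e^2\delta/\eps+n_0^{-1/2}\le c_0/10,
\]
provided $J$ and $d$ are large and $\delta\le c\eps^2$. So this case has probability at most $1/10$.

\emph{Case 3: $\tau\ge2\mu$.} Here $\sigma=1$, so at least half of the $m$ blocks satisfy the premise of \eqref{eq:block}. Fix one block and condition on all records outside it. By Lemma~\ref{lem:lift} and \eqref{eq:grp}, the labels read from this block satisfy the hypothesis of Lemma~\ref{lem:hard}. So the conclusion of \eqref{eq:block} holds for this block with probability at most $1/100$. By Markov's inequality, this case has probability at most $1/50$.

Thus \eqref{eq:success} has probability at most $0.12$ on our random data set. The same bound holds for at least one fixed data set, and every data set in the support satisfies Assumption~\ref{ass}. Therefore
\[
\alpha^*\ \ge\ \frac{A_0\gamma\sqrt m}{20n}\ \gtrsim\ \frac{\Lambda\mu^2\sqrt{d/h}}{\eps n\log^2d}\ \gtrsim\ \frac{d^{1/2}h^{1/6}\Lambda^{1/3}}{\eps n\log^{8/3}d}.
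\]
Since $\Lambda\gtrsim\min\{\log(1/\delta),h\}/\log d$, the theorem follows. \qed

\section{Conclusion}
For large samples, a private warm start followed by DP-SPIDER is minimax optimal up to $\log^3d$. Non-convex stationary points are then polynomially more expensive than convex ones.

The main open problem is the regime $n=\mathrm{poly}(d)$ with $\delta\ll1/n$. Our landscapes have polynomially bounded derivatives, and only Lemma~\ref{lem:lift} requires many records. Realizing them with polynomially many records would extend the lower bound to moderate $n$. Conversely, Theorem~\ref{thm:lower} shows that any algorithm with a better exponent of $d$ in that regime must lose its advantage as $n$ grows. Our construction uses strongly dependent records, so the rate for population losses also remains open.

\appendix
\section{Further Discussion of Related Work}
\paragraph{Private Stationary Points.}
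The exponent $2/3$ has been extended to second-order stationarity \citep{ganesh} and to minimax problems \citep{xu}. \citet{arora} give an informal argument that methods based on private gradient oracles cannot improve it. \citet{mn} prove lower bounds on the number of gradient queries in private optimization. Neither gives an accuracy lower bound above the convex rate for unrestricted algorithms.

\paragraph{Sources of the Techniques.}
Lemma~\ref{lem:graph} is a sparse, quantitative variant of the $\mathbb Z_2$-covers used by \citet{ags} and \citet{ost} to embed graphs of large girth. Lemma~\ref{lem:hard} is a privacy counterpart of the fact that such graphs lack property A \citep{willett}. Averaging along the path to a root, as in Lemma~\ref{lem:hint}, is the standard proof that trees do have this property.

Multiplying a privacy lower bound by the square root of the number of copies follows the idea of \citet{buv}, although our argument is spectral. The use of group privacy to gain a power of $\log(1/\delta)$ follows \citet{su}. The square-root radii are borrowed from the tree embedding of \citet{bourgain}.

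Landscapes that force a sequential computation appear in \citet{carmon} and \citet{fghs}. Shrinking the domain over successive private rounds, as in Theorem~\ref{thm:upper}, is familiar from convex localization \citep{bst,fkt}.

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
We first construct a graph with one embedding, in any large dimension $M$. Let $\ell=\lfloor cM\rfloor$ for a small constant $c$. By \citet{es}, there is a $3$-regular graph of girth greater than $\ell$ with $2^{O(\ell)}$ vertices. Passing to its bipartite double cover, we may assume by K\H{o}nig's theorem that it has a proper $3$-edge-coloring.

Choose a constant $\lambda$ with $t:=\lambda\ell\ge3M$. Give each edge $e$ a vector $\eta_e\in\mathbb F_2^M$, equal to the sum of $\lambda$ independent uniformly random basis vectors. A non-backtracking walk of length $\ell$ uses distinct edges. So its vectors sum to a sum of $t$ independent basis vectors. By Fourier inversion, this sum takes any given value with probability at most
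\[
2^{-M}\sum_{j=0}^M\binom Mj\Big|1-\frac{2j}M\Big|^t\le2^{1-M}(1+e^{-6})^M.
\]
At most $2^{0.722M}$ vectors have weight at most $M/5$. So the sum has weight at most $M/5$ with probability at most $2^{1-0.27M}$. There are only $2^{O(\ell)}$ such walks. For small $c$, we can therefore fix the $\eta_e$ so that every one of these sums has weight above $M/5$.

Let $G_M$ have vertices $(b,x)$, where $b$ is a base vertex and $x\in\mathbb F_2^M$. For each base edge $e=bb'$, join $(b,x)$ to $(b',x+\eta_e)$, using the color of $e$. Embed $(b,x)$ as $((-1)^{x_i}/\sqrt M)_{i\le M}$. Adjacent vertices differ in at most $\lambda$ coordinates. The endpoints of any non-backtracking walk of length $\ell$ are at distance more than $2/\sqrt5>0.8$.

Now take $G_{\mu^2}\times G_N$, where an edge of color $i$ moves both coordinates along their edges of color $i$. Let $G$ be a connected component, and let $\phi,\psi$ be the two embeddings. Then $G$ is $3$-regular and $\log|V|\lesssim\mu^2$. A walk is non-backtracking exactly when no color occurs twice in a row. Such walks therefore project to non-backtracking walks in both factors.

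If the preimage of a ball of radius $0.4$ contained a cycle, going around that cycle would give arbitrarily long non-backtracking walks of diameter at most $0.8$ in the embedding. This is a contradiction. \qed

\section{Proof of Lemma~\ref{lem:enc}}\label{app:enc}
Let $\zeta'=(\zeta/k)^{C}$ for a large constant $C$.

\paragraph{Encoder.}
We use random Fourier features \citep{rr}. Draw independent $\nu_1,\dots,\nu_L\sim\mathcal N(0,(2/\zeta')^2I_k)$. Set $k'=2L$ and
\[
\Enc(a)=L^{-1/2}\big(\cos\langle\nu_j,a\rangle,\ \sin\langle\nu_j,a\rangle\big)_{j\le L}.
\]
The inner product $\langle\Enc(a),\Enc(a')\rangle$ is an average of bounded independent terms and depends only on $a-a'$. Its mean is at most $e^{-2}$ when $\|a-a'\|\ge\zeta'$.

With probability at least $3/4$, all $\|\nu_j\|$ are $O(\sqrt{kL}/\zeta')$. Apply Hoeffding's inequality on a net of $\{\zeta'\le\|a-a'\|\le4\}$ with spacing $c\zeta'/\sqrt{kL}$. This shows that for some $L\lesssim k\log(k/\zeta')$, the frequencies can be fixed so that
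\begin{equation}\label{eq:sep}
a,a'\in\BB(2),\quad\|\Enc(a)-\Enc(a')\|<1\quad\Longrightarrow\quad\|a-a'\|<\zeta'.
\end{equation}
The bound on the frequencies also gives the claimed bound on $\|\Enc\|_{1,1}$.

\paragraph{Decoder.}
Let $\Dec z$ be a Borel choice of a minimizer of $\|z-\Enc(a)\|$ over $a\in\BB(2)$. Let $\mathcal U_r$ be the closed $r$-neighborhood of $\Enc(\BB(2))$. If $z\in\mathcal U_{0.25}$ and $\|z'-z\|\le0.1$, then $\|\Enc(\Dec z)-\Enc(\Dec z')\|\le0.7$. By \eqref{eq:sep}, $\|\Dec z-\Dec z'\|<\zeta'$.

\paragraph{The Operator.}
By \citet{ll}, a bounded $1$-Lipschitz function on a Hilbert space is uniformly within $0.01$ of a $1$-Lipschitz function with $O(1)$-Lipschitz gradient. Apply this to the distance from $\Enc(\BB(2))$, truncated at $1$, and compose with a smooth step. This gives a cutoff $\chi_0$ with values in $[0,1]$ and $\|\chi_0\|_{1,1}\lesssim1$. It equals $1$ on $\mathcal U_{0.05}$ and $0$ outside $\mathcal U_{0.25}$.

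Let $\varrho$ be a product of one-dimensional smooth bump densities, supported in $\BB(0.1)$. Its first and second derivatives in unit directions have $L^1$ norm $O(k'^2)$. Define
\[
g^\sharp=\chi_0\cdot\big(\varrho*(g\circ\Dec)\big).
\]
This operator is linear, preserves nonnegativity, and does not increase the sup norm. Its output is supported in $\BB(3/2)$.

For $z\in\mathcal U_{0.25}$, the convolution averages values within $\zeta'\Lip g$ of $g(\Dec z)$. This proves item 3. Subtracting the constant $g(\Dec z)$ before differentiating bounds the first two derivatives of the convolution by $O(k'^2\zeta'\Lip g)\le\zeta\Lip g$. This proves item 1. In the setting of item 2, we have $\chi_0(z)=1$, and $\|\Dec z-a\|<\zeta'$ by \eqref{eq:sep}. So the error is at most $2\zeta'\Lip g\le\zeta\Lip g$. \qed

\end{document}
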